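# Constrained Online Two-stage Stochastic Optimization: A Short Proof by Exchanging Predictions and Truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Hu, Jiang, Lyu and Su (2024) concerns online two-stage optimization over $T$ periods with $m$ long-term constraints and predictions of total error $W_T$. It bounds the regret and the cumulative constraint violation of their algorithm by $\tilde O(\sqrt{T\log m})+O(W_T)$. We derive both bounds from one lemma, which says that the algorithm can imitate any policy. The lemma is applied twice, the second time with the predicted and true distributions exchanged. This replaces the duality and sensitivity analysis of the original proof, and it needs no convexity. The theorem is false exactly as printed, so we prove it with four corrections and give a counterexample for each. The rates are unchanged.

## 1. Introduction

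In a two-stage stochastic program, one decision is fixed before a random parameter is seen and a second decision responds to it. A retailer, for instance, stocks a warehouse before demand is known and ships to its stores afterwards. In the online version this is repeated for $T$ periods, which are linked by $m$ shared budgets. The distribution of the parameter changes over time, and the decision maker has only a prediction of it.

Hu et al. (2024) designed the *Informative Adversarial Learning* (IAL) algorithm for this problem. IAL computes a consumption plan from the predictions and lets the Hedge algorithm price deviations from that plan. Their main result, Theorem 2, asserts regret $\tilde O(\sqrt{T\log m})+O(W_T)$ and average constraint violation $\tilde O(\sqrt{\log m/T})+O(W_T/T)$. This paper gives a short proof of these guarantees.

### 1.1 Main Results

Beyond the analysis of Hedge, the difficulty is to relate the predicted problem to the true one. Hu et al. do this separately for the two bounds.

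- For the regret, they split the predicted dual into $T$ single-period max-min problems, using an envelope argument and complementary slackness (their Lemma 2). They then compare with a second saddle point, belonging to the true problem.
- For the violation, they introduce two families of perturbed programs, compare them (their Claim 1), and differentiate an optimal value function.

We use none of these steps, because the algorithm can make the comparison itself. Given *any* policy under one sequence of distributions, IAL nearly matches its penalized cost under the other sequence (Lemma 1). So IAL imitates the predicted plan under the true distributions. In the reverse direction, it imitates any competitor under the predicted distributions, where the plan is unbeatable. Hence IAL is nearly as good as every competitor. Taking the competitor to be the optimal policy gives the regret bound. Taking it to be IAL itself gives the violation bound.

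The complete proof is Appendix A, and the only result it quotes is Hoeffding's lemma. It has explicit constants and also covers the non-convex problems that Hu et al. treat in a separate theorem.

The printed statement needs four corrections, as Proposition 1 shows.

1. The prices must be Hedge's weight vector, scaled by $\mu$. A single constraint sampled from those weights does not work.
2. The dummy constraint, which Hu et al. add inside their proof, must be one of Hedge's experts.
3. For the violation bound, $\mu$ must be larger than the printed value $\|\hat\lambda^*\|_\infty$, where $\hat\lambda^*$ is the predicted dual optimum. The value $2\|\hat\lambda^*\|_1$ suffices. The regret bound holds for the printed value as well.
4. When the feasible set depends on the type, the distance between types must reflect that dependence. Otherwise the original distance can be kept.

### 1.2 Related Work

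**Algorithms with predictions.** The closest works are Hu et al. (2024) and its companion Jiang (2023), which presents the same algorithm. Per-period targets computed from a prior, and the Wasserstein measure of error, come from Jiang, Li and Zhang (2025). Consumption plans are also tracked in single-stage models by Balseiro, Kumar et al. (2023), Ghuge et al. (2025), Stradi et al. (2025), and Wang and Jiang (2026). The last of these again uses a per-period decomposition of the dual.

**Online allocation through online learning.** The proof of Lemma 1 follows a known pattern: respond optimally to the current prices, compare with a reference policy, and control the prices by a potential. It appears in the drift-plus-penalty method of Neely (2010), and in Agrawal and Devanur (2015), Devanur et al. (2019), and Balseiro, Lu and Mirrokni (2023). Hu et al. also use the Hedge bound and the Lipschitz estimate in that proof. Our contribution is to state the lemma for an arbitrary reference policy and apply it in reverse, a step we have not seen in this literature.

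**Exact penalties.** Deducing near-feasibility from a penalty larger than the optimal multiplier is standard; see Beck (2017, Chapter 3). Restoring feasibility by mixing with a null action is folklore. We prove what we use of both.

## 2. Problem Formulation

Each period $t\in[T]$ has three steps.

1. The decision maker chooses $c_t\in\mathcal C$.
2. A type $\theta_t\sim P_t$ is drawn, independently of everything before it, and revealed.
3. The decision maker chooses $x_t\in\mathcal K(\theta_t,c_t)$.

The long-term constraints are $\frac1T\sum_t g_{i,\theta_t}(c_t,x_t)\le\beta_i$ for $i\in[m]$, where $\beta\in(0,1)^m$. We write the cost of period $t$, and the share of budget $i$ that it uses, as
$$r_t=p(c_t)+f_{\theta_t}(x_t),\qquad u_{i,t}=\frac{g_{i,\theta_t}(c_t,x_t)}{T\beta_i}.$$

A *policy* $\sigma$ is any non-anticipating, possibly randomized, rule for making these choices. It need not satisfy the long-term constraints. Its cost, consumption and violation are the random quantities
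$$\mathsf{ALG}(\sigma)=\sum_t r_t,\qquad U(\sigma)=\sum_t u_t,\qquad V(\sigma)=\max_i\,(U_i(\sigma)-1)^+ .$$
Let $\mathbb E_Q$ denote expectation when the types follow $Q=(Q_t)_{t\le T}$. The violation of the *expected* consumption is
$$\bar V_Q(\sigma)=\max_i\,(\mathbb E_Q U_i(\sigma)-1)^+\le \mathbb E_Q V(\sigma).\tag{1}$$

The benchmark $\pi^*$ is the best policy that knows $P$ and satisfies the constraints, so $\bar V_P(\pi^*)=0$. The regret is
$$\mathsf{Regret}(\pi,T)=\mathbb E_P\,\mathsf{ALG}(\pi)-\mathbb E_P\,\mathsf{ALG}(\pi^*).$$

We keep only the following part of the original assumptions.

**Assumption 1.**

- a. (boundedness) $f_\theta$ takes values in $[-1,1]$ and $g_\theta$ takes values in $[0,1]^m$.
- b. (null action) The choice $c=0$, $x=0$ is always allowed, and it has zero cost and zero consumption.

As is implicit in Hu et al., $p$ is bounded, all functions are measurable, and the minima that the algorithm computes have measurable minimizers. Put $M=1+\sup|p|$ and $\beta_{\min}=\min_i\beta_i$.

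The algorithm receives predictions $\hat P=(\hat P_t)_{t\le T}$. To measure their error, consider the outcome sets
$$\mathcal Z(\theta,c)=\{(f_\theta(x),g_\theta(c,x)):x\in\mathcal K(\theta,c)\}.$$
Let $d(\theta,\theta')$ be the supremum over $c$ of the $\ell_\infty$ Hausdorff distance between $\mathcal Z(\theta,c)$ and $\mathcal Z(\theta',c)$. For types with the same feasible sets, this is at most the distance $\|(f_\theta,g_\theta)-(f_{\theta'},g_{\theta'})\|_\infty$ of Hu et al. Define
$$w_t=\inf\mathbb E\,d(\theta,\theta'),\qquad W_T=\sum_t w_t,$$
where the infimum is over couplings of $\hat P_t$ and $P_t$. These quantities are symmetric in $P$ and $\hat P$.

## 3. Non-stationary Setting with Predictions

We describe IAL for an arbitrary model $Q$ and an arbitrary reference policy $\sigma$. For a price vector $\lambda\in\mathbb R^m_{\ge0}$, let
$$L(c,\lambda,\theta)=p(c)+\min_{x\in\mathcal K(\theta,c)}\Big\{f_\theta(x)+\sum_{i=1}^m\frac{\lambda_i\, g_{i,\theta}(c,x)}{T\beta_i}\Big\},\qquad L^Q_t(c,\lambda)=\mathbb E_{\theta\sim Q_t}L(c,\lambda,\theta).$$

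> **Algorithm 1: $\mathsf{IAL}(Q,\sigma,\mu)$**
>
> **Input:** a model $Q$, a policy $\sigma$, and a scaling factor $\mu\ge0$.
>
> **Initialize:** let $b_t$ be the expected value of $u_t$ when $\sigma$ runs under $Q$. Let $\eta=\sqrt{\ln(m+1)/T}$.
>
> **For** $t=1,\dots,T$:
> 1. Let $y_t$ be the distribution on $\{0,1,\dots,m\}$ with $y_{i,t}\propto\exp(\eta\sum_{s<t}a_{i,s})$. Set $\lambda_{i,t}=\mu y_{i,t}$ for $i\in[m]$.
> 2. Choose $c_t\in\arg\min_{c\in\mathcal C} L^Q_t(c,\lambda_t)$.
> 3. Observe $\theta_t$ and choose $x_t$ attaining the minimum in $L(c_t,\lambda_t,\theta_t)$.
> 4. Set $a_{0,t}=0$ and $a_{i,t}=\mu(u_{i,t}-b_{i,t})$ for $i\in[m]$.

Steps 1 and 4 are Hedge (Freund and Schapire 1997) with rewards $a_{i,t}$, and expert $0$ is the dummy constraint. Hu et al. add $r_t$ to every expert's reward, which does not change $y_t$.

All errors will be expressed through
$$\varepsilon(\mu)=(1+\rho)W_T+\Big(1+\frac{\rho^2}2\Big)\sqrt{T\ln(m+1)},\qquad\text{where }\rho=\frac{\mu}{T\beta_{\min}}.$$

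**Lemma 1 (imitation).** *Let $(Q,Q')$ be either $(\hat P,P)$ or $(P,\hat P)$. For every policy $\sigma$ and every $\mu\ge0$, the policy $\pi=\mathsf{IAL}(Q,\sigma,\mu)$ satisfies*
$$\mathbb E_{Q'}[\mathsf{ALG}(\pi)+\mu V(\pi)]\le\mathbb E_Q\,\mathsf{ALG}(\sigma)+\mu\bar V_Q(\sigma)+\varepsilon(\mu).$$

The reference policy that is actually used is the *predicted plan* $\hat\sigma$, an optimal solution of
$$\widehat{\mathsf{OPT}}=\inf\{\mathbb E_{\hat P}\,\mathsf{ALG}(\sigma):\bar V_{\hat P}(\sigma)=0\}\in[-MT,0].$$
Attainment is not essential. A feasible plan within $\gamma$ of the infimum only adds $\gamma$ to $\varepsilon(\mu)+\varepsilon(\nu)$ in Theorem 1.

Call $\nu\ge0$ an *exact penalty* if
$$\widehat{\mathsf{OPT}}\le\mathbb E_{\hat P}[\mathsf{ALG}(\sigma)+\nu V(\sigma)]\quad\text{for every policy }\sigma.\tag{2}$$
Call $\hat\lambda^*\ge0$ a *multiplier* if
$$\widehat{\mathsf{OPT}}\le\mathbb E_{\hat P}[\mathsf{ALG}(\sigma)+\hat\lambda^*\cdot(U(\sigma)-\mathbf 1)]\quad\text{for every policy }\sigma.\tag{3}$$
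We need multipliers only to express the theorem in the parameters of Hu et al.

**Lemma 2.** *The number $|\widehat{\mathsf{OPT}}|$ is an exact penalty. So is $\|\hat\lambda^*\|_1$ for any multiplier $\hat\lambda^*$. Both are at most $MT$.*

**Theorem 1.** *Let Assumption 1 hold, let $\nu$ be an exact penalty, and let $\pi=\mathsf{IAL}(\hat P,\hat\sigma,\mu)$. For every $\mu\ge0$,*
$$\mathsf{Regret}(\pi,T)\le\varepsilon(\mu)+\varepsilon(\nu).$$
*If $\mu>\nu$, then also*
$$\mathbb E_P\max_{i\in[m]}\Big(\frac1T\sum_{t=1}^T g_{i,\theta_t}(c_t,x_t)-\beta_i\Big)^+\le\frac{\varepsilon(\mu)+\varepsilon(\nu)}{\mu-\nu}.$$

To recover the original rates, suppose as Hu et al. do that $\|\hat\lambda^*\|_\infty=\alpha T$ for a constant $\alpha>0$. Take $\nu=\|\hat\lambda^*\|_1$ and $\mu=2\nu$. Then $\mu\le2MT$ and $\mu-\nu\ge\alpha T$, so the two bounds are
$$O\big(\sqrt{T\ln(m+1)}+W_T\big)\qquad\text{and}\qquad O\Big(\sqrt{\frac{\ln(m+1)}T}+\frac{W_T}T\Big).$$
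The constants depend only on $M$, $\beta_{\min}$ and $\alpha$. The choice $\nu=|\widehat{\mathsf{OPT}}|$ and $\mu=2MT$ gives the same rates with no multiplier and no hypothesis involving $\alpha$.

## 4. Comparison with the Original Statement and an Extension

We first justify the four corrections. The algorithm as printed falls under each of parts (a), (b) and (c) below.

**Proposition 1.** *Let $T\ge4$. For each statement below there is an instance that satisfies all the assumptions of Hu et al. and has $\|\hat\lambda^*\|_\infty\in\{T/8,T/4\}$.*

- *(a) If every $\lambda_t$ has at most one nonzero entry, the average violation is at least $1/4$, although $W_T=0$.*
- *(b) If the dummy expert is omitted and $\mu\ge\|\hat\lambda^*\|_\infty$, the regret is at least $T/4-1/2$, although $W_T\le1$.*
- *(c) If $\mu\le\|\hat\lambda^*\|_1$, the average violation is $1/2$, although $W_T\le1$.*
- *(d) If $W_T$ is computed from $\|(f_\theta,g_\theta)-(f_{\theta'},g_{\theta'})\|_\infty$ alone, then every policy that knows only $\hat P$ has regret at least $T/16$ for some $P$ with $W_T=0$.*

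Next we check that our inputs agree with the original ones. Hu et al. take $\hat\lambda^*$ to maximize the dual function
$$D(\lambda)=\sum_t\min_cL^{\hat P}_t(c,\lambda)-\|\lambda\|_1\qquad(\lambda\ge0).$$
Their plan responds optimally to $\hat\lambda^*$ in every period. Their proof uses that this plan is feasible in expectation and satisfies complementary slackness, so we understand ties to be broken accordingly.

**Proposition 2.** *Multipliers exist, they are exactly the maximizers of $D$, and $\max D=\widehat{\mathsf{OPT}}$. The plan just described is a valid choice of $\hat\sigma$.*

With this choice, their target $\hat\beta_{i,t}$ equals $T\beta_ib_{i,t}$.

Finally, Hu et al. display the violation bound without an expectation, while their proof bounds its expectation, as Theorem 1 does. The bound also holds with high probability.

**Proposition 3.** *Let $\hat\lambda^*$ be a multiplier, let $\mu>\nu=\|\hat\lambda^*\|_1$, and let $\pi=\mathsf{IAL}(\hat P,\hat\sigma,\mu)$. For $\delta\in(0,1)$, with probability at least $1-\delta$ under $P$,*
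$$\max_i\Big(\frac1T\sum_tg_{i,\theta_t}(c_t,x_t)-\beta_i\Big)\le\frac{2\varepsilon(\mu)+\rho\sqrt{8T\ln(1/\delta)}}{\mu-\nu}.$$

## 5. Summary

IAL imitates any reference policy up to an error that is symmetric in the predicted and true distributions. Using this fact once in each direction proves both guarantees of the corrected theorem of Hu et al. No dual decomposition, saddle point or perturbed program enters the argument.

## Appendix A. Missing Proofs for Section 3

We use Hoeffding's lemma (Hoeffding 1963): if $X$ takes values in $[-K,K]$, then $\ln\mathbb E e^{\eta X}\le\eta\,\mathbb EX+\eta^2K^2/2$ for every real $\eta$.

**Proof of Lemma 1.** Let $v_t$ be the expected cost of $\sigma$ in period $t$ under $Q$. For any fixed $\lambda\ge0$, the decisions of $\sigma$ satisfy $L(c_t,\lambda,\theta_t)\le r_t+\lambda\cdot u_t$, and its $c_t$ is independent of $\theta_t$. Taking expectations gives
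$$\min_cL^Q_t(c,\lambda)\le v_t+\lambda\cdot b_t\qquad\text{for all }\lambda\ge0.\tag{4}$$

Suppose $\|\lambda\|_1\le\mu$. Then $L(c,\lambda,\theta)-p(c)$ is the minimum over $\mathcal Z(\theta,c)$ of a linear function whose coefficients have $\ell_1$ norm at most $1+\rho$. Hence $|L(c,\lambda,\theta)-L(c,\lambda,\theta')|\le(1+\rho)\,d(\theta,\theta')$. Integrating over a coupling and taking the infimum gives
$$|L^{Q'}_t(c,\lambda)-L^Q_t(c,\lambda)|\le(1+\rho)w_t.\tag{5}$$

Now run $\pi$ under $Q'$. From here on $c_t,r_t,u_t$ refer to this run, and $\mathbb E_t$ is expectation given $\theta_1,\dots,\theta_{t-1}$. These types determine $\lambda_t$ and $c_t$. By step 3, then (5), step 2 and (4),
$$\mathbb E_t[r_t+\lambda_t\cdot(u_t-b_t)]=L^{Q'}_t(c_t,\lambda_t)-\lambda_t\cdot b_t\le v_t+(1+\rho)w_t.\tag{6}$$

Next comes the usual Hedge estimate. Put
$$\Phi_t=\sum_{i=0}^m\exp\Big(\eta\sum_{s\le t}a_{i,s}\Big),\qquad\Delta=\max_{i\in[m]}\Big(\sum_{t=1}^T(u_{i,t}-b_{i,t})\Big)^+.$$
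Since $|a_{i,t}|\le\rho$, Hoeffding's lemma for the distribution $y_t$ gives
$$\ln\frac{\Phi_t}{\Phi_{t-1}}=\ln\sum_{i=0}^my_{i,t}e^{\eta a_{i,t}}\le\eta\,\lambda_t\cdot(u_t-b_t)+\frac{\eta^2\rho^2}2.$$
We have $\Phi_0=m+1$ and $\Phi_T\ge e^{\eta\mu\Delta}$, where expert $0$ covers the case $\Delta=0$. Summing over $t$ and dividing by $\eta$ gives, on every sample path,
$$\mu\Delta\le\sum_t\lambda_t\cdot(u_t-b_t)+\Big(1+\frac{\rho^2}2\Big)\sqrt{T\ln(m+1)}.\tag{7}$$

Summing (6) and using (7), we obtain $\mathbb E_{Q'}[\mathsf{ALG}(\pi)+\mu\Delta]\le\sum_tv_t+\varepsilon(\mu)$. The lemma follows because $\sum_tv_t=\mathbb E_Q\mathsf{ALG}(\sigma)$ and $V(\pi)\le\Delta+\bar V_Q(\sigma)$. ∎

**Proof of Lemma 2.** Given $\sigma$, let $q=\mathbb E_{\hat P}V(\sigma)$, so that $\mathbb E_{\hat P}U_i(\sigma)\le1+q$ for all $i$. Follow $\sigma$ with probability $1/(1+q)$, and otherwise play the null action throughout. This policy has $\bar V_{\hat P}=0$. Therefore
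$$\mathbb E_{\hat P}\mathsf{ALG}(\sigma)\ge(1+q)\,\widehat{\mathsf{OPT}}=\widehat{\mathsf{OPT}}-q\,|\widehat{\mathsf{OPT}}|,$$
which is (2) with $\nu=|\widehat{\mathsf{OPT}}|$.

For a multiplier, (2) follows from (3) because $\hat\lambda^*\cdot(U-\mathbf 1)\le\|\hat\lambda^*\|_1V$. Applying (3) to the null policy gives $\|\hat\lambda^*\|_1\le|\widehat{\mathsf{OPT}}|\le MT$. ∎

**Proof of Theorem 1.** Let $\sigma$ be any policy, and let $\sigma'=\mathsf{IAL}(P,\sigma,\nu)$. The policy $\sigma'$ is used only in the analysis, so it may depend on $P$. Then
$$\begin{aligned}
\mathbb E_P[\mathsf{ALG}(\pi)+\mu V(\pi)]
&\le\widehat{\mathsf{OPT}}+\varepsilon(\mu)&&\text{by Lemma 1 for }(\hat P,P),\\
&\le\mathbb E_{\hat P}[\mathsf{ALG}(\sigma')+\nu V(\sigma')]+\varepsilon(\mu)&&\text{by (2)},\\
&\le\mathbb E_P\,\mathsf{ALG}(\sigma)+\nu\bar V_P(\sigma)+\varepsilon(\mu)+\varepsilon(\nu)&&\text{by Lemma 1 for }(P,\hat P).
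\end{aligned}$$

Take $\sigma=\pi^*$. Since $\bar V_P(\pi^*)=0$ and $V(\pi)\ge0$, this gives the regret bound.

Take $\sigma=\pi$. The costs cancel, and (1) leaves
$$(\mu-\nu)\,\mathbb E_PV(\pi)\le\varepsilon(\mu)+\varepsilon(\nu).$$
This gives the violation bound, because $\frac1T\sum_tg_{i,\theta_t}(c_t,x_t)-\beta_i=\beta_i(U_i(\pi)-1)\le V(\pi)$ for every $i$. ∎

## Appendix B. Missing Proofs for Section 4

**Proof of Proposition 1.** In (a), (b) and (c), take $\mathcal C=\{0\}$, $p=0$, $\mathcal K(\theta,c)=[0,1]^m$ and $g_\theta(c,x)=x$.

(a) Let $m=2$, $\beta=(1/4,1/4)$ and $f(x)=-(x_1+x_2)/2$, with exact predictions. Then
$$D(\lambda)=\sum_{i=1}^2\big(\min\{0,4\lambda_i-T/2\}-\lambda_i\big),$$
so $\hat\lambda^*=(T/8,T/8)$. In each period some coordinate has price zero, and step 3 sets it to $1$. Thus one of the two coordinates has time average at least $1/2$.

(b) Let $m=1$ and $\beta=1/2$, and predict $f(x)=-x/2$ in every period. Then $D(\lambda)=\min\{0,2\lambda-T/2\}-\lambda$, so $\hat\lambda^*=T/4$. Let the true cost be $-(1/2-1/T)x$, so that $W_T\le1$. Without the dummy expert, $\lambda_t=\mu\ge T/4$. Step 3 then always chooses $x_t=0$, at total cost $0$. The feasible policy $x_t=1/2$ has total cost $-(T/4-1/2)$.

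(c) Keep the predictions of (b), and let the true cost be $-(1/2+1/T)x$. Since $\lambda_t\le\mu\le T/4$, step 3 always chooses $x_t=1$.

(d) Let $m=1$, $\beta=1/2$, $\mathcal C=[0,1]$, $p(c)=3c/4$, $f(x)=-x$ and $g(c,x)=x$. There are two types $\theta\in\{1,2\}$, with $\mathcal K(\theta,c)=\{x\in[0,1]:\theta x\le c\}$. The original distance between them is zero. Predict type $1$ throughout. Then $D(\lambda)=\min\{0,2\lambda-T/4\}-\lambda$, so $\hat\lambda^*=T/8$.

Draw $s$ uniformly from $\{1,2\}^T$, and let $P_t$ be the point mass at $s_t$. A policy that does not know $P$ chooses $c_t$ independently of $s_t$. Its expected cost in period $t$ is therefore at least $\mathbb E[3c_t/4-c_t/s_t]=0$. The benchmark can play $c_t=x_t=1/2$ when $s_t=1$, and the null action otherwise. This is feasible, and its cost averages $-T/16$ over $s$. So some $s$ gives regret at least $T/16$. ∎

**Proof of Proposition 2.** By (4),
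$$D(\lambda)=\min_\sigma\mathbb E_{\hat P}[\mathsf{ALG}(\sigma)+\lambda\cdot(U(\sigma)-\mathbf 1)],$$
where the minimum is attained by responding optimally to $\lambda$ in every period. Hence $D\le\widehat{\mathsf{OPT}}$ everywhere, and $\lambda$ is a multiplier exactly when $D(\lambda)=\widehat{\mathsf{OPT}}$.

For existence, let $\varphi(z)=\inf\{\mathbb E_{\hat P}\mathsf{ALG}(\sigma):\mathbb E_{\hat P}U(\sigma)\le z\}$ for $z\ge0$. This function is finite and nonincreasing, and it is convex because policies can be mixed. It therefore has a subgradient $-\lambda\le0$ at the interior point $\mathbf 1$. The subgradient inequality at $z=\mathbb E_{\hat P}U(\sigma)$ gives (3).

The plan of Hu et al. attains the minimum above at $\hat\lambda^*$. By complementary slackness, its expected cost is $D(\hat\lambda^*)=\widehat{\mathsf{OPT}}$. It is also feasible in expectation, so it is optimal. ∎

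**Proof of Proposition 3.** Use the notation from the proof of Lemma 1, with $(Q,Q')=(\hat P,P)$ and $\sigma=\hat\sigma$. Let $X_t=(\lambda_t-\hat\lambda^*)\cdot(u_t-b_t)$, so that $|X_t|\le2\rho$. We have $V(\pi)\le\Delta$ and $\hat\lambda^*\cdot\sum_t(u_t-b_t)\le\nu\Delta$. Thus (7) gives
$$(\mu-\nu)V(\pi)\le\sum_tX_t+\Big(1+\frac{\rho^2}2\Big)\sqrt{T\ln(m+1)}.\tag{8}$$

Let $h_t=\min_cL_t^{\hat P}(c,\hat\lambda^*)$. By (5),
$$\mathbb E_t[r_t+\hat\lambda^*\cdot u_t]\ge L^P_t(c_t,\hat\lambda^*)\ge h_t-(1+\rho)w_t.$$
Combining this with (6) gives
$$\mathbb E_tX_t\le v_t+\hat\lambda^*\cdot b_t-h_t+2(1+\rho)w_t.$$
Now $\sum_tv_t=\widehat{\mathsf{OPT}}$ and $\sum_t\hat\lambda^*\cdot b_t\le\nu$, while $\sum_th_t=\widehat{\mathsf{OPT}}+\nu$ by Proposition 2. Hence $\sum_t\mathbb E_tX_t\le2(1+\rho)W_T$.

Let $S=\sum_t(X_t-\mathbb E_tX_t)$. Applying Hoeffding's lemma conditionally in each period gives $\mathbb Ee^{sS}\le e^{2s^2\rho^2T}$ for $s>0$. By Markov's inequality with the best $s$, we have $S\le\rho\sqrt{8T\ln(1/\delta)}$ with probability at least $1-\delta$. Substituting into (8) bounds $V(\pi)$, and hence every average violation, as claimed. ∎
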